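# EXTREMAL LIMIT STATE SURFACES FOR SEQUENTIAL MONOTONIC MONTE CARLO

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each run of a monotonic computer model with $d\ge2$ independent uniform inputs tightens two deterministic bounds on its failure probability $p$. This article determines how narrow these bounds can be after $n$ runs, when each input is drawn uniformly in the current non-dominated set. The mean width is shown to be a strictly concave function of the height of the limit state surface. For every $n$, $d$ and $p$, it is smallest exactly when the failure set is a coordinate half-space. For $d=2$ it is largest exactly for the antidiagonal, whereas for $d\ge3$ no surface is the worst for all $n$. For every monotonic model, the logarithm of the width divided by $n^{1/d}$ converges almost surely to $-(d!/K)^{1/d}$, where $K\le\infty$ counts the corners of the surface. Finally, importance sampling with likelihood ratio at most $C$ cannot bring the mean width below $\exp(-c_d\,n^{1/d}\log(2Cn))$ on any model. The order of this exponent is optimal for $C\ge n^2$ and $n$ large.

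*Keywords:* limit state surface; monotonicity; sequential sampling; lower bound; coupling; Pareto records

2020 Mathematics Subject Classification: Primary 65C05; Secondary 60D05; 60E15

## 1. Introduction

In structural reliability, a probability of failure often has to be bounded from a few runs of an expensive computer model. When the model is monotonic, a single run classifies a whole box of inputs, and the classified volumes give bounds $p_n^-\le p\le p_n^+$ that hold with certainty [3, 11]. A natural design draws each new input uniformly among those not yet classified. Its quality is measured by the width $p_n^+-p_n^-$ after $n$ runs.

Bousquet, Klein and Moutoussamy [4] study this design. In dimension 1 they prove that the mean width lies between $2^{-n}$ and $(3/4)^n$, and that the lower bound is attained for $p\in\{0,1\}$ (their Proposition 6 and Corollary 2). In higher dimensions they prove consistency. They also simulate one degenerate model, with $p=1$ and limit state surface $\{1\}^d$, and observe that the advantage over standard Monte Carlo fades as $d$ grows. They propose sequential importance sampling as the next step. This leaves open whether other models behave better, whether geometric convergence can occur for $d\ge2$, and how much importance sampling can gain.

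The closest other results concern Pareto records. For the degenerate model the design is the sequence of records of a uniform sample in the cube. Fill and Naiman [7] locate their frontier, after $n$ records, at logarithmic distance $(d!\,n)^{1/d}$. Hwang and Tsai [10] count the records in a simplex, and Fill and Sun [8] compare record probabilities under dependence with those of independent coordinates. The effect of the shape of a domain on the asymptotic number of maxima of an i.i.d. sample is studied in [2, 6]. To our knowledge, no sharp comparison between arbitrary monotonic models is available at a fixed number of runs. Results on i.i.d. samples do not directly give one, because the number of runs in such a sample is random and depends on the model.

This article provides that comparison, with no regularity or convexity assumption. It shows that the model simulated in [4] is the most favourable of all, for every $n$ and $d$. The proof rests on a run-by-run coupling of the designs of different models. Deriving extremal shapes from convexity along parallel chords is classical for random polytopes, where it goes back to Blaschke (see [5, 9]). The difficulty here is that the law of each point depends on all the previous ones.

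Section 2 fixes the notation. Section 3 states the concavity theorem and identifies the extremal surfaces. Section 4 gives the almost sure behaviour of the width for an arbitrary model. Section 5 treats importance sampling, and Section 6 lists the remaining questions. All proofs are gathered in Section 7.

## 2. Framework

Throughout, $d\ge2$, $\mathbb U=[0,1]^d$, $\mathbf 1=(1,\dots,1)$, and $\mu$ is Lebesgue measure. The coordinatewise order is written $\preceq$, and $[\mathbf a,\mathbf b]=\{\mathbf x:\mathbf a\preceq\mathbf x\preceq\mathbf b\}$. A bounded set $D\subset\mathbb R_+^d$ is a *lower set* if $[\mathbf 0,\mathbf x]\subset D$ for all $\mathbf x\in D$. The boundary of a lower set is negligible, and sets that differ by a null set are identified.

A *model* is a nondecreasing function $g:\mathbb U\to\mathbb R$. It matters only through the lower set $\mathbb U^-=\{g\le0\}$ and its complement $\mathbb U^+$. Put $p=\mu(\mathbb U^-)$. Runs at $\mathbf X_1,\dots,\mathbf X_n$ determine the dominated sets

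$$\mathbb U_n^-=\bigcup_{k\le n,\ \mathbf X_k\in\mathbb U^-}[\mathbf 0,\mathbf X_k],\qquad \mathbb U_n^+=\bigcup_{k\le n,\ \mathbf X_k\in\mathbb U^+}[\mathbf X_k,\mathbf 1],$$

and the non-dominated set $\mathbb U_n=\mathbb U\setminus(\mathbb U_n^-\cup\mathbb U_n^+)$. The bounds are $p_n^-=\mu(\mathbb U_n^-)$ and $p_n^+=1-\mu(\mathbb U_n^+)$. Their *width* is

$$W_n=p_n^+-p_n^-=\mu(\mathbb U_n).$$

**Definition 1.** In the *uniform sequential design*, the conditional law of $\mathbf X_{k+1}$ given the past is uniform on $\mathbb U_k$.

This design is assumed in Sections 3 and 4.

**Definition 2.** The *height* of a model is the nonincreasing function $H:[0,1]^{d-1}\to[0,1]$ such that $\mathbb U^-=\{(\mathbf y,z):z\le H(\mathbf y)\}$. The *flat model* of probability $p$ has height $H\equiv p$, and its width is denoted $W_n^{[p]}$.

The flat model with $p=1$ is the degenerate model of [4, Sections 3.4 and 4.2].

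Let $\Psi$ be the class of nondecreasing concave functions $\psi:(0,1]\to\mathbb R$. It contains the identity, the logarithm and $w\mapsto-w^{-q}$ for $q>0$. The expectation $\mathbb E\psi(W_n)$ is well defined in $[-\infty,\infty)$.

## 3. Extremal limit state surfaces

### 3.1. Concavity

Averaging two surfaces can only make the exploration harder.

**Theorem 1.** *Let $H^0,H^1$ be two heights, $0<\theta<1$ and $H=(1-\theta)H^0+\theta H^1$. The designs of the three models can be coupled so that, almost surely,*

$$W_n\ge(1-\theta)W_n^0+\theta W_n^1\qquad\text{for all }n.$$

*Hence $H\mapsto\mathbb E\psi(W_n)$ is concave for every $\psi\in\Psi$. For $n\ge1$, the map $H\mapsto\mathbb EW_n$ is strictly concave.*

### 3.2. The most favourable surfaces

**Theorem 2.** *For every model of probability $p$, every $n\ge1$ and every $\psi\in\Psi$,*

$$\mathbb E\psi(W_n)\ \ge\ \mathbb E\psi(W_n^{[p]})\ \ge\ \mathbb E\psi(W_n^{[1]}).\tag{1}$$

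*When $\psi$ is the identity, the first inequality is an equality if and only if $\mathbb U^-=\{x_i\le p\}$ for some $i$. The second is then an equality if and only if $p\in\{0,1\}$.*

This extends the sharp one-dimensional lower bound of [4] to all dimensions. It also gives an explicit bound.

**Corollary 1.** *For every model and every $n\ge1$, with $\lambda=(d!\,n)^{1/d}$,*

$$\mathbb E[p_n^+-p_n^-]\ \ge\ e^{-\lambda}\sum_{j=0}^{d-1}\frac{\lambda^j}{j!}.\tag{2}$$

| Dimension | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| Simulated in [4, Table 1], $p=1$ | $4.17\times10^{-5}$ | 0.017 | 0.14 | 0.33 | 0.935 |
| Lower bound (2), every model | $1.09\times10^{-5}$ | 0.0097 | 0.081 | 0.21 | 0.81 |

TABLE 1: Mean width after $n=100$ runs.

**Remark 1.** By Theorem 2, the first row of Table 1 estimates the smallest mean width over all monotonic models. The large widths reported in [4] for high dimensions therefore cannot be avoided by choosing another example.

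### 3.3. The least favourable surface

**Theorem 3.**

**(1)** *Let $d=2$. For every $n\ge1$ and $\psi\in\Psi$, the model $\mathbb U^-=\{x_1+x_2\le1\}$ maximizes $\mathbb E\psi(W_n)$. It is the only maximizer of $\mathbb EW_n$.*

**(2)** *Let $d\ge3$. No model maximizes both $\mathbb EW_1$ and $\mathbb EW_2$.*

## 4. Almost sure rate of convergence

**Definition 3.** For a lower set $D$, let $K(D)$ be the least number of boxes $[\mathbf 0,\mathbf a]$ whose union is $D$ up to a null set, with $K(D)=\infty$ if there is no such finite family. The *number of corners* of a model is $K=K(\mathbb U^-)+K(\mathbf 1-\mathbb U^+)$.

**Theorem 4.** *For every model,*

$$\frac{\log(p_n^+-p_n^-)}{n^{1/d}}\ \xrightarrow[n\to\infty]{a.s.}\ -\left(\frac{d!}{K}\right)^{1/d},$$

*the limit being $0$ when $K=\infty$.*

In particular, the geometric convergence found in dimension 1 occurs for no model of dimension $d\ge2$. The case $K=1$, that is $p\in\{0,1\}$, is essentially contained in [7].

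**Example 1.** Consider a coherent system whose component $i$ fails when $x_i\le a_i$, with $0<a_i<1$. Then $K$ is the number of minimal cut sets plus the number of minimal path sets. For a series or parallel system, $K=d+1$.

## 5. Application: the limits of sequential importance sampling

**Definition 4.** Let $C\ge1$. A design adapted to a filtration $(\mathcal F_k)$ is *$C$-bounded* if the conditional law of $\mathbf X_{k+1}$ given $\mathcal F_k$ has a density at most $C/W_k$.

Thus $C$ bounds the likelihood ratio of each step with respect to uniform sampling in $\mathbb U_k$. The design may use any surrogate of the limit state surface, or even the true surface.

**Theorem 5.**

**(1)** *There is a constant $c_d$ such that, for every model, every $C$-bounded design and every $n\ge1$,*

$$\mathbb E\log(1/W_n)\le c_d\,n^{1/d}\log(2Cn),\qquad\text{and hence}\qquad \mathbb EW_n\ge(2Cn)^{-c_dn^{1/d}}.$$

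**(2)** *Let $C>n$ and $m=\lfloor n^{1/d}\rfloor$. For the model with $p=1$, there is a $C$-bounded design such that, almost surely,*

$$W_n\le(m+1)^{d-1}(n/C)^{m/d}.$$

**Remark 2.** For $C\ge n^2$ and $n$ large in terms of $d$, the supremum of $\mathbb E\log(1/W_n)$ over models and $C$-bounded designs is therefore of order $n^{1/d}\log C$. Reaching $\mathbb EW_n\le\rho^n$, with $\rho<1$ fixed, requires $\log C$ of order at least $n^{1-1/d}$ on every model. This order suffices when $p=1$.

## 6. Discussion

For the uniform sequential design, the best case is now identified in every dimension and the worst case in the plane. Three questions remain.

First, (1) compares concave functions of the width. We do not know whether it holds for all nondecreasing functions in every dimension. Second, for $d\ge3$, Theorem 1 makes the search for the worst surface a strictly concave problem, but its solution is identified here only for $n=1$. Third, the order in Theorem 5(1) is shown to be optimal only for $C\ge n^2$.

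Deterministic designs are outside the scope of these lower bounds. Some restriction is needed, since for $p=1$ a single run at $\mathbf 1$ can give zero width.

## 7. Proofs

The argument deforms $\mathbb U^-$ and $\mathbb U^+$ separately, so it needs a class slightly larger than that of models.

Let $S$ be the disjoint union of two copies of $\mathbb R_+^{d-1}$, called *sheets*, each with Lebesgue measure. Points on different sheets are incomparable. A *profile* is a bounded nonincreasing Borel function $h:S\to\mathbb R_+$ with bounded support and $\int h=1$. The set

$$D_h=\{(\mathbf y,z):0\le z<h(\mathbf y)\}$$

is a disjoint union of two lower sets of total volume 1. Every such union arises in this way, up to a null set.

A model is identified with the disjoint union of $\mathbb U^-$ and $\mathbf 1-\mathbb U^+$. Its profile is $H(\mathbf y)$ on the first sheet and $1-H(\mathbf 1-\mathbf y)$ on the second, for $\mathbf y\in[0,1]^{d-1}$, and is zero elsewhere. It is an affine function of $H$.

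In a design on a profile, step $k$ either produces a point $\mathbf X_k=(\mathbf y_k,z_k)\in D_h$ or is skipped. With $\max\emptyset=0$, put

$$Z_k(\mathbf y)=\max\{z_j:\ j\le k,\ \mathbf y\preceq\mathbf y_j\},\qquad W_k=\int_S(h-Z_k).$$

The function $Z_k$ is nonincreasing, $Z_k\le h$, and $Z_k<h$ on $\{h>0\}$. In particular $W_k>0$. Up to a null set, the non-dominated set is $\{Z_k(\mathbf y)<z<h(\mathbf y)\}$.

Definitions 1 and 4 carry over to profiles. In Definition 4 the density is now allowed to have mass less than 1, the missing mass being the probability of a skip.

**Lemma 1.** *Let $\theta$ be a probability measure on $\mathbb R$ and $(h^r)$ a jointly measurable family of profiles such that $h=\int h^r\,\theta(dr)$ is a profile. Given a $C$-bounded design on $h$, there are $C$-bounded designs on the $h^r$, depending measurably on $r$, such that*

$$W_k\ge\int W_k^r\,\theta(dr)\qquad\text{for all }k.\tag{3}$$

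*If the design on $h$ is uniform sequential, the others can be chosen uniform sequential.*

*Proof of Lemma 1.* The designs are built step by step so that

$$Z_k(\mathbf y)\le\int Z_k^r(\mathbf y)\,\theta(dr)\qquad\text{for all }\mathbf y\in S.\tag{4}$$

Integrating (4) gives (3). It holds for $k=0$. Assume it at step $k$, and define

$$A=\Big\{(\mathbf y,t):0<t<\frac{h(\mathbf y)-Z_k(\mathbf y)}{W_k}\Big\},\qquad\tau(\mathbf y,t)=(\mathbf y,\ h(\mathbf y)-tW_k).$$

Define $A^r$ and $\tau^r$ in the same way from $h^r$, $Z_k^r$ and $W_k^r$. The set $A$ has measure 1, and $\tau$ maps it bijectively onto the non-dominated set, multiplying measures by $W_k$. The same holds for each $r$.

If $\mathbf X_{k+1}=\tau(\xi)$ with $\xi\in A\cap A^r$, set $\mathbf X_{k+1}^r=\tau^r(\xi)$. Otherwise skip the step for $r$. The conditional density of $\xi$ is at most $C$, so that of $\mathbf X^r_{k+1}$ is at most $C/W_k^r$.

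In the uniform case, $\xi$ is uniform on $A$. Replace the skip by $\mathbf X_{k+1}^r=\tau^r(\xi^r)$, with $\xi^r$ uniform on $A^r\setminus A$. These points can be generated, measurably in $r$, from one new independent uniform variable. Since $A\setminus A^r$ and $A^r\setminus A$ have the same measure, $(\tau^r)^{-1}(\mathbf X_{k+1}^r)$ is uniform on $A^r$, as required. If this common measure is zero, the skip has probability zero and is kept.

It remains to check (4) at step $k+1$. If the step on $h$ produces no point of $\tau(A)$, then $Z_{k+1}=Z_k$ and (4) persists. Otherwise write $\xi=(\mathbf y,t)$ and $z=h(\mathbf y)-tW_k$. For every $r$,

$$Z_{k+1}^r(\mathbf y)\ge h^r(\mathbf y)-tW_k^r.$$

Indeed, if $\xi\in A^r$, the right-hand side is the last coordinate of the new point. If $\xi\notin A^r$, the inequality already holds for $Z_k^r(\mathbf y)$, by the definition of $A^r$. Integrating and using (3) at step $k$,

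$$\int Z_{k+1}^r(\mathbf y)\,\theta(dr)\ \ge\ h(\mathbf y)-t\int W_k^r\,\theta(dr)\ \ge\ z.$$

By monotonicity, the same lower bound holds at every $\mathbf y'\preceq\mathbf y$. At these points $Z_{k+1}=\max(Z_k,z)$, and elsewhere $Z_{k+1}=Z_k$. This proves (4). □

**Lemma 2.** *In Lemma 1, take uniform sequential designs. Assume that $h^r\ne h$ in $L^1$ for a set of $r$ of positive $\theta$-measure. Then $\mathbb EW_n>\int\mathbb EW_n^r\,\theta(dr)$ for every $n\ge1$.*

*Proof of Lemma 2.* The first point is uniform on $D_h$, so

$$\mathbb EW_1=1-\frac12\int_S y_1\cdots y_{d-1}\,h(\mathbf y)^2\,d\mathbf y.\tag{5}$$

This is strictly concave in $h$. Hence, for some $\eta>0$, the event $\{W_1-\int W_1^r\,\theta(dr)>\eta\}$ has positive probability.

Choose $\rho>0$ so that $\Sigma=D_h\cap\{y_1\le\rho\}$ has volume at most $\eta$. Since $Z_k<h$ on $\{h>0\}$, the non-dominated set always meets $\Sigma$ in positive measure. So, with positive probability, the above event occurs and $\mathbf X_2,\dots,\mathbf X_n\in\Sigma$. Points of $\Sigma$ dominate only points of $\Sigma$, so in that case

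$$W_n\ge W_1-\eta>\int W_1^r\,\theta(dr)\ge\int W_n^r\,\theta(dr).$$

Together with (3), this proves the lemma. □

*Proof of Theorem 1.* Apply Lemmas 1 and 2 to a two-point measure, and use that $\psi$ is nondecreasing and concave. □

Fix $n$ and $\psi\in\Psi$. For a profile $h$, let $F(h)=\mathbb E\psi(W_n)$ under the uniform sequential design, and let $F_C(h)$ be the infimum of $\mathbb E\psi(W_n)$ over $C$-bounded designs. Denote by $h_p$ the profile of the flat model.

**Lemma 3.** *If the first sheet of a profile $h$ has mass $p$, then $F(h)\ge F(h_p)\ge F(h_1)$ and $F_C(h)\ge F_C(h_p)\ge F_C(h_1)$.*

*Proof of Lemma 3.* The argument is the same for $F$ and $F_C$. Both are unchanged when one of the two lower sets undergoes a permutation of coordinates or a positive diagonal map of determinant 1. Moreover, (3) and Jensen's inequality give

$$\mathbb E\psi(W_n)\ge\int\mathbb E\psi(W_n^r)\,\theta(dr).$$

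So a lower bound valid for almost every component of a mixture is valid for the mixture.

Call a lower set a *cylinder in direction $i$* if, up to a null set, it is the product of an interval $[0,c]$ in coordinate $i$ and a set in the other coordinates. We use descending induction on the number of pairs (sheet, direction) for which $D_h$ is a cylinder.

If this number is $2d$, both lower sets are boxes, possibly null. The invariances above give $F(h)=F(h_p)$.

Otherwise, choose a sheet which is not a cylinder in some direction, and permute coordinates so that this direction is the last one. Let $a>0$ be the mass of this sheet and $b$ the essential supremum of $h$ on it. After a change on a null set, $h\le b$ there. For $0\le r<b$, let $B_r$ be the set $\{h>r\}$ in this sheet, and $|B_r|>0$ its measure. Put

$$\theta(dr)=\frac{|B_r|}{a}\,dr,\qquad h^r=\frac{a}{|B_r|}\mathbb 1_{B_r}\ \text{ on this sheet},\qquad h^r=h\ \text{ on the other}.\tag{6}$$

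Then $\theta$ is a probability measure, $h=\int h^r\,\theta(dr)$, and each sheet keeps its mass. The new lower set is a cylinder in the last direction. For almost every $r$, it is also a cylinder in each direction in which the old one was. By induction $F(h^r)\ge F(h_p)$ for almost every $r$, and so $F(h)\ge F(h_p)$.

Finally, $h_p=p\,h_1+(1-p)h_0$, and $F(h_0)=F(h_1)$ by exchanging the sheets. □

*Proof of Theorem 2.* Lemma 3 gives (1). Let $\psi$ be the identity.

If $\mathbb U^-$ or $\mathbf 1-\mathbb U^+$ is not a box, there is a decomposition (6) with $h^r\ne h$ for all $r$. Lemmas 2 and 3 then give $\mathbb EW_n>\mathbb EW_n^{[p]}$. If both are boxes and $0<p<1$, write $\mathbb U^-=[\mathbf 0,\mathbf a]$. Its complement is a box only when exactly one $a_i$ is less than 1, so $\mathbb U^-=\{x_i\le p\}$. Conversely, these models give equality by symmetry.

The last assertion follows from Lemma 2 applied to $h_p=p\,h_1+(1-p)h_0$. □

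The next lemma concerns the model with $p=1$. It uses the logarithmic coordinates $u_i=-\log(1-x_i)$, which are standard in the study of maxima [1, 7]. Put $v(\mathbf x)=\prod_i(1-x_i)=e^{-\sum u_i}$. Then $d\mathbf x/v(\mathbf x)=d\mathbf u$, and for $\lambda\ge0$,

$$\int_{\{v>e^{-\lambda}\}}\frac{d\mathbf x}{v(\mathbf x)}=\frac{\lambda^d}{d!},\qquad\mu(v\le e^{-\lambda})=e^{-\lambda}\sum_{j<d}\frac{\lambda^j}{j!}.\tag{7}$$

Set

$$L_n=\log(1/W_n),\qquad M_n=\int_{\mathbb U_n^-}\frac{d\mathbf x}{v(\mathbf x)}.$$

From now on, $c\ge1$ denotes a constant depending only on $d$, which may change from line to line.

**Lemma 4.** *For the model with $p=1$ and any $C$-bounded design, possibly with skips, $L_n^d\le d!\,M_n$ and*

$$\mathbb E\big[(M_{k+1}-M_k)^q\mid\mathcal F_k\big]\le c\,\log^{qd}\big(2C(1+L_k)\big),\qquad q=1,2.\tag{8}$$

*For the uniform sequential design, $(M_n-n)$ is a martingale.*

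*Proof of Lemma 4.* If $\mathbf x\in\mathbb U_k$, then $[\mathbf x,\mathbf 1]\subset\mathbb U_k$, so $v(\mathbf x)\le W_k$. Thus $\{v>W_n\}\subset\mathbb U_n^-$, and (7) gives the first claim.

Let $s$ be the positive part of $\log(W_k/v(\mathbf X_{k+1}))$, with $s=0$ for a skip. A newly dominated point satisfies $\mathbf u\preceq\mathbf u(\mathbf X_{k+1})$ and $\sum u_i\ge L_k$. Such points lie in a simplex of side $s$, so $M_{k+1}-M_k\le s^d/d!$. By (7), for $t\ge0$,

$$\mathbb P(s>t\mid\mathcal F_k)\le\frac{C}{W_k}\,\mu(v\le W_ke^{-t})\le Ce^{-t}(1+L_k+t)^{d-1}\le Be^{-t/2},$$

where $B=cC(1+L_k)^{d-1}$. So $s$ is conditionally stochastically dominated by $2\log B+2\mathcal E$, with $\mathcal E$ a standard exponential variable. This gives (8).

Under the uniform sequential design, a point $\mathbf x\in\mathbb U_k$ becomes dominated at the next step with probability $v(\mathbf x)/W_k$. Therefore

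$$\mathbb E[M_{k+1}-M_k\mid\mathcal F_k]=\int_{\mathbb U_k}\frac{v(\mathbf x)}{W_k}\,\frac{d\mathbf x}{v(\mathbf x)}=1.\qquad\square$$

*Proof of Corollary 1.* By Theorem 2, we may assume $p=1$. With $t=e^{-\lambda}$, one has pointwise

$$\big(\mathbb 1_{\mathbb U_n^-}-\mathbb 1_{\{v>t\}}\big)(1-t/v)\le0.$$

Integrating and using (7) gives $\mu(\mathbb U_n^-)-\mu(v>t)\le t(M_n-n)$. The right-hand side has mean zero. Hence $\mathbb EW_n\ge\mu(v\le t)$, which is (2). □

*Proof of Theorem 3.* **(1).** Let $\Delta=\{x_1+x_2\le1\}$, with height $H_\Delta$, and let $\sigma(x_1,x_2)=(1-x_2,1-x_1)$. This involution preserves $\mu$ and reverses the order. So the model with failure set $\sigma(\mathbb U^+)$ has the same law of widths as the original one. Denote its height by $H^*$.

If $\mathbf x\in\Delta\cap\mathbb U^+$, then $\sigma\mathbf x\succeq\mathbf x$, so $\mathbf x\in\sigma(\mathbb U^+)\setminus\mathbb U^-$. If $\mathbf x\in\mathbb U^-\setminus\Delta$, then $\sigma\mathbf x\preceq\mathbf x$, so $\mathbf x\in\mathbb U^-\setminus\sigma(\mathbb U^+)$. Consequently

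$$\|H-H_\Delta\|_1\le\|H-H^*\|_1.\tag{9}$$

Define $H_0=H$ and $H_{j+1}=(H_j+H_j^*)/2$. By Theorem 1, $\mathbb E\psi(W_n)$ is nondecreasing along this sequence. By (5),

$$\mathbb EW_1=1-\frac12\int_0^1\big[yH^2+(1-y)(1-H)^2\big]\,dy,$$

which increases by $\|H_j-H_j^*\|_2^2/8$ at step $j$. These increments are summable, so (9) gives $H_j\to H_\Delta$ in $L^1$.

To pass to the limit, use the rejection construction of [4, Proposition 3]. Let $\mathbf Y_1,\mathbf Y_2,\dots$ be i.i.d. uniform on $\mathbb U$, and accept a point when it lies in the current non-dominated set. The accepted points form a uniform sequential design. Let $T_n$ be the index of the $n$th accepted point for the model $\Delta$. The models $H_j$ and $\Delta$ have the same $W_n$ whenever they agree at $\mathbf Y_1,\dots,\mathbf Y_{T_n}$. For any $N$, this fails with probability at most $\mathbb P(T_n>N)+N\|H_j-H_\Delta\|_1$. So the laws of $W_n$ converge in total variation, which proves the claim for bounded $\psi$.

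A general $\psi\in\Psi$ is a decreasing limit of bounded elements of $\Psi$, obtained by replacing it on $(0,\eta)$ by its right tangent at $\eta$. The claim follows by monotone convergence.

If $H\ne H_\Delta$, then $H\ne H^*$ by (9). The first averaging step then increases $\mathbb EW_n$ strictly, by Theorem 1. This proves uniqueness.

**(2).** Put $Q_-(\mathbf x)=[\mathbf 0,\mathbf x]$ and $Q_+(\mathbf x)=[\mathbf x,\mathbf 1]$, with volumes $a_-(\mathbf x)$ and $a_+(\mathbf x)$. For a given model, write $Q=Q_\pm$ and $a=a_\pm$ on $\mathbb U^\pm$. Since $\mathbb EW_1=1-\int a$, the only maximizer of $\mathbb EW_1$ is $g=a_--a_+$. Let $\Lambda$ be its failure set. For any model,

$$\mathbb EW_2=1-\int a(\mathbf x)\,d\mathbf x-\iint\frac{a(\mathbf x')-\mu(Q(\mathbf x)\cap Q(\mathbf x'))}{1-a(\mathbf x)}\,d\mathbf x\,d\mathbf x',\tag{10}$$

and the fraction lies in $[0,1]$.

Take $\mathbf b\in(0,1)^d$ with $a_-(\mathbf b)=a_+(\mathbf b)$. The partial derivatives of $g$ are positive near $\mathbf b$. Adding a small smooth bump of either sign therefore gives a model in which a set $B$ of positive measure, arbitrarily close to $\mathbf b$, is added to $\Lambda$ or removed from it. By (10) and dominated convergence, $\mathbb EW_2$ changes by $\pm\mu(B)(I(\mathbf b)+o(1))$ as $B$ shrinks to $\mathbf b$, where

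$$I(\mathbf b)=\int\big[\mu(Q_-(\mathbf b)\cap Q(\mathbf x))-\mu(Q_+(\mathbf b)\cap Q(\mathbf x))\big]\Big(\frac1{1-a(\mathbf b)}+\frac1{1-a(\mathbf x)}\Big)d\mathbf x.$$

Here $Q$ and $a=\min(a_-,a_+)\le2^{-d}$ refer to $\Lambda$. If $\Lambda$ maximized $\mathbb EW_2$, then $I$ would vanish at all such $\mathbf b$.

Let $\mathbf b\to(0,1,\dots,1)$ along the surface. For almost every $\mathbf x\in\Lambda$, the bracket divided by $a(\mathbf b)$ equals $\prod_i\min(1,x_i/b_i)$ and tends to $x_2\cdots x_d$. For almost every $\mathbf x\notin\Lambda$, it similarly tends to $-(1-x_1)$. The map $\mathbf x\mapsto\mathbf 1-\mathbf x$ exchanges $\Lambda$ with its complement and preserves $a$, while permutations of coordinates preserve both $\Lambda$ and $a$. Hence

$$\frac{I(\mathbf b)}{a(\mathbf b)}\longrightarrow\int_\Lambda(x_2\cdots x_d-x_2)\Big(1+\frac1{1-a(\mathbf x)}\Big)d\mathbf x.$$

This is negative for $d\ge3$, so $\Lambda$ does not maximize $\mathbb EW_2$. □

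*Proof of Theorem 4.* We must show that $L_n^d/n\to d!/K$ almost surely.

*Step 1: a bound for all profiles.* For $p=1$, Lemma 4 gives $\mathbb EL_n\le(d!\,n)^{1/d}$. By (8) with $C=1$,

$$\mathbb E(M_n-n)^2\le cn\,\mathbb E\log^{2d}(2+2L_n)\le cn(1+\mathbb EL_n)\le cn^{3/2}.$$

Therefore

$$\mathbb E\big(L_n^d/d!-n\big)_+\le cn^{3/4}.\tag{11}$$

The function $w\mapsto-(\log^d(1/w)/d!-n)_+$ belongs to $\Psi$. By Lemma 3, (11) thus holds for every profile. Apply Markov's inequality and the Borel–Cantelli lemma along $n=j^5$. Since $L_n$ is nondecreasing, every profile satisfies

$$\limsup_n L_n^d/n\le d!\qquad\text{almost surely}.\tag{12}$$

*Step 2: separating the corners.* Let $D$ be $\mathbb U^-$ or $\mathbf 1-\mathbb U^+$, replaced by the closure of its interior. It is a compact lower set, and each of its points lies below a maximal point. So it has at least $K(D)$ maximal points.

The coordinatewise maximum of two distinct maximal points is outside $D$. Given finitely many maximal points, one can therefore choose interior points $\mathbf q_j$ close to them whose pairwise maxima are also outside $D$. The sets $E_j=\{\mathbf x\in D:\mathbf x\succeq\mathbf q_j\}$ are disjoint and have positive volume. Using both sheets gives such sets $E_1,\dots,E_k$ for every finite $k\le K$.

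Use the rejection construction again. A point of $E_j$ can be dominated only by a point of $E_j$. So the accepted points in $E_j$ form a uniform sequential design on $E_j$, which becomes a profile after translation and rescaling. Let $W^{(j)}_m$ be the widths of this profile. Some $E_j$ contains at most $\lfloor n/k\rfloor$ of the first $n$ accepted points, and so

$$W_n\ge\min_{j\le k}\ \mu(E_j)\,W^{(j)}_{\lfloor n/k\rfloor}.$$

By (12), $\limsup L_n^d/n\le d!/k$. This settles the case $K=\infty$, and gives one inequality when $K<\infty$.

*Step 3: the reverse inequality for $K<\infty$.* Up to a null set, the two sheets are covered by $K$ boxes $B_1,\dots,B_K$ of positive volume. Recall that a term of a sequence is a Pareto record if no earlier term dominates it. An accepted point lying in $B_j$ is a Pareto record among the $\mathbf Y_i$ lying in $B_j$.

By [7, Section 4], the number of Pareto records among the first $N$ terms of an i.i.d. uniform sequence in a box is almost surely equivalent to $\log^dN/d!$. Hence the index $T_n$ of the $n$th accepted point satisfies

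$$n\le(K+o(1))\,\frac{\log^dT_n}{d!}\qquad\text{almost surely}.\tag{13}$$

Let $V_N$ be the volume not dominated by $\mathbf Y_1,\dots,\mathbf Y_N$, so that $W_n=V_{T_n}$. For $0<\alpha<1$, one has $e^{-t}\le t^{-\alpha}$ and $\int v^{-\alpha}<\infty$. Therefore

$$\mathbb EV_N\le\sum_{j\le K}\mu(B_j)\int_{\mathbb U}e^{-N\mu(B_j)v(\mathbf x)}\,d\mathbf x=O(N^{-\alpha}).$$

Markov's inequality along $N=2^i$, the Borel–Cantelli lemma and the monotonicity of $V_N$ give $\liminf\log(1/V_N)/\log N\ge1$ almost surely. Thus $L_n\ge(1-o(1))\log T_n$, and (13) yields $\liminf L_n^d/n\ge d!/K$. □

*Proof of Theorem 5.* **(1).** By Lemma 3 with $\psi=\log$, it suffices to treat $p=1$, with skips allowed. Lemma 4 gives

$$\mathbb EL_n^d\le c\sum_{k<n}\mathbb E\log^d\big(2C(1+L_k)\big).$$

By induction, $\|L_n\|_d=(\mathbb EL_n^d)^{1/d}$ is finite. For $b\ge1$ and $k\le n$, one has $\log(1+L_k)\le\log b+(1+L_n)/b$. Hence

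$$\|L_n\|_d\le c\,n^{1/d}\Big(\log(2Cb)+\frac{1+\|L_n\|_d}{b}\Big).$$

Choosing $b=2cn^{1/d}$, with the same $c$, gives

$$\|L_n\|_d\le1+2cn^{1/d}\log(4cCn^{1/d})\le c_d\,n^{1/d}\log(2Cn).$$

This bounds $\mathbb EL_n$. The bound on $\mathbb EW_n$ follows from Jensen's inequality.

**(2).** Let $s=d^{-1}\log(C/n)$. List the vectors $\mathbf j$ of $d$ nonnegative integers with sum $|\mathbf j|<m$, in order of increasing sum. There are at most $m^d\le n$ of them. For each $\mathbf j$, draw a point uniformly in the box

$$\{\mathbf x:\mathbf u(\mathbf x)\succeq s(\mathbf j+\mathbf 1)\},$$

whose volume is $e^{-s(|\mathbf j|+d)}$. This point dominates every $\mathbf x$ with $\lfloor\mathbf u(\mathbf x)/s\rfloor=\mathbf j$. Draw all later points uniformly in $\mathbb U$.

Once the vectors with $|\mathbf j|<\ell$ have been treated, the non-dominated set is contained in $\bigcup_{|\mathbf j|=\ell}\{\mathbf u\succeq s\mathbf j\}$. The width is then at most $(\ell+1)^{d-1}e^{-s\ell}$.

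While a level $\ell<m$ is being treated, the product of the sampling density and the current width is therefore at most

$$(\ell+1)^{d-1}e^{sd}\le m^{d-1}C/n\le C.$$

So the design is $C$-bounded. Taking $\ell=m$ gives $W_n\le(m+1)^{d-1}(n/C)^{m/d}$. □
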